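# Adaptive Estimation of Closed-Form Distributions on the Line at the Optimal Almost Sure χ² Rate, with application to heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the estimation of a distribution on the real line in χ² divergence from i.i.d. observations. The density is assumed to have a finite formula in algebraic operations, exponentials, logarithms and case distinctions, or more generally to be definable in a fixed countably generated o-minimal structure. Both the formula and its constants are unknown, and no regularity conditions are imposed. We construct one truncated estimator whose χ² divergence from every such distribution is almost surely $O(\log\log n/n)$. This order cannot be improved on any nontrivial Hellinger-compact connected family. In the same class the tail index, when it exists, is estimated at the rate $n^{-1/2}$ in every $L_{2m}$-norm. The constants depend on the distribution. Examples show that the χ² result fails for bivariate closed-form densities, and that classical regularity cannot replace the closed-form assumption.

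## 1 Introduction

Inference for heavy tail distributions usually starts from the tail index and Hill's estimator [15]. In the Hall class [13], where the remainder of the tail expansion is only bounded, the best uniform rates are slower than parametric [14], and adaptation has a further price [5]. Grama and Spokoiny [12] used the χ² divergence to measure the distance of a tail from a Pareto tail.

Politis, Vasiliev and Vorobeychikov [19] posed the problem of estimating the distribution itself, for concrete parametric families, with an almost sure rate in χ² divergence. They aimed at a rate close to the parametric one, and at tail index estimators with guaranteed $L_{2m}$ accuracy. Using the truncated estimation method [20], they give the χ² rate $n^{-(\rho+1)/(\rho+2)+\varepsilon}$ for the two-term Hall distribution with known second order parameter $\rho$.

Their approach substitutes an estimated parameter into the density. It needs a condition, Assumption (A) of [19], under which neighbouring members of the family have finite divergence. This fails for a Pareto law with unknown scale and for a Fréchet law with unknown shape. For the uniform laws on $[\theta,\theta+1]$, any two different members have infinite divergence.

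In this paper the problem is solved for all closed-form densities on the line at once. One estimator has the almost sure rate $\log\log n/n$ at each of them, and this order is optimal. Endpoints, jumps, zeros and poles may have unknown positions, parameters may be unidentifiable, and the Fisher information may be infinite or singular. The main step shows that, after a countable decomposition of the class, truncation turns Hellinger accuracy into χ² accuracy of the same order.

The closest general results known to us concern the weaker Hellinger loss. Barron and Cover [3] obtained the order $\log n/n$ for countable unions of smooth families. The ρ-estimators of Baraud, Birgé and Sart [1, 2] give this order for VC-subgraph families without smoothness, and with constants uniform over the family; see also [7]. Jumps and power singularities of prescribed form are treated by Ibragimov and Has'minskii [16], and iterated logarithm bounds for mixtures by Gassiat and van Handel [11].

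Our pilot estimator is the ρ-estimator of [1]. The selection of the first compatible closed model goes back at least to Dembo and Peres [8]. The link between o-minimality and VC classes is due to Laskowski [17].

## 2 Adaptive distribution estimation

Let $X_1,X_2,\dots$ be i.i.d. with distribution $F$. As in [19], put

$$\chi^2(F,G)=\int\Big(\frac{dG}{dF}-1\Big)^2dF$$

if $G\ll F$, and $\chi^2(F,G)=\infty$ otherwise. Let $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$, and let $\|F-G\|$ be the uniform distance between distribution functions. Then

$$\|F-G\|^2\le H^2(F,G)\le\chi^2(F,G).\tag{1}$$

An estimator $\hat F_n$ is a probability distribution depending measurably on $X_1,\dots,X_n$.

Fix a countable list of basic functions of real variables. A set is *definable* if it is obtained from polynomial inequalities with real coefficients and from the graphs of the basic functions by finitely many unions, complements, products and projections. A function is definable if its graph is. We suppose throughout that this structure is *o-minimal*: every definable subset of $\mathbb R$ is a finite union of points and intervals. By Wilkie's theorem [21], this holds when the only basic function is $\exp$.

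**Assumption (T).** The distribution $F$ on $\mathbb R$ has a definable density $f$.

Denote by $\mathscr T$ the class of these distributions. With the basic function $\exp$, it contains every density written with real constants, arithmetic operations, real powers, $\exp$, $\log$ and finitely many case distinctions. Examples are the generalized Pareto, extreme value, Burr, Student and log-gamma laws, Hall distributions with finitely many terms, and all finite mixtures and splicings of these.

We call $G$ a *truncation* of $F$ if its density is proportional to a function that equals $f$ outside finitely many intervals and is constant, possibly zero, on each of them.

The main result is the following.

**Theorem 1** *There is a sequence of estimators $\hat F_n$, each a truncation of an element of $\mathscr T$, such that for every $F\in\mathscr T$ and some finite constant $C(F)$,*

$$\limsup_{n\to\infty}\frac{n}{\log\log n}\,\chi^2(F,\hat F_n)\le C(F)\quad\text{a.s.}$$

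For $F\in\mathscr T$ define the tail index

$$\gamma(F)=-1-\lim_{x\to\infty}xf'(x)/f(x),$$

provided that $f(x)>0$ for large $x$ and the limit is finite. Suppose that $1-F$ is regularly varying with index $-\gamma<0$. Then $\gamma(F)=\gamma$, by the monotone density theorem and because definable functions are eventually monotone.

**Theorem 2** *There is a sequence of estimators $\hat\gamma_n$ such that, for every $F\in\mathscr T$ having a tail index and every $m\ge1$,*

$$\mathsf E|\hat\gamma_n-\gamma(F)|^{2m}\le C(F,m)\,n^{-m},\qquad n\ge1,$$

*and $\hat\gamma_n-\gamma(F)=O(\sqrt{\log\log n/n})$ a.s.*

The order in Theorem 1 cannot be improved even when the family is known.

**Theorem 3** *Let $\mathscr C$ be a set of distributions that is compact and connected in the metric $H$ and has more than one element. For every sequence of estimators $\hat F_n$ there is $F\in\mathscr C$ such that, with probability at least $1/2$,*

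$$\limsup_{n\to\infty}\frac{n}{\log\log n}\,\chi^2(F,\hat F_n)\ge\frac14 .$$

Neither definability nor the restriction to the line can be dropped.

**Theorem 4** *(i) There is a family $\{F_\theta,\ \theta\in\mathbb R^2\}$ of distributions on $\mathbb R$, differentiable in quadratic mean with constant nonsingular Fisher information, with the following property. For every sequence of estimators and almost every $\theta$, almost surely $\chi^2(F_\theta,\hat F_n)=\infty$ for all $n$.*

*(ii) Consider the bivariate closed-form densities*

$$f_\theta(x,y)=c\,e^{-(x-\theta)^2}\frac{(x-\theta)^2}{(x-\theta)^2+e^{-2/y}},\qquad x\in\mathbb R,\quad 0<y<1 .$$

*For every sequence of estimators there is $\theta\in[0,1]$ such that $\limsup_n n\chi^2(F_\theta,\hat F_n)/\log n>0$ with positive probability.*

The estimators in Theorems 1 and 2 are existence constructions, and we make no claim about their computation. Below, $C$ denotes finite constants that may change from line to line.

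## 3 Decomposition of the model

We use four facts about o-minimal structures on $\mathbb R$. The first three can be found in [9, 10].

- **(O1)** A definable set splits into finitely many $C^2$ cells, compatibly with finitely many given definable subsets, so that given definable functions are $C^2$ on each cell. A cell of dimension $d$ is mapped bijectively onto an open subset of $\mathbb R^d$ by a coordinate projection. Over an open cell $V$, the cells of $V\times\mathbb R$ are graphs of $C^2$ functions and the bands between them. A definable subset of $\mathbb R^d$ without interior points has dimension less than $d$, and so has its closure.
- **(O2)** A definable family of nonempty sets has a definable selection. A definable equivalence relation has a definable set of representatives.
- **(O3)** A definable family of sets is a VC class.
- **(O4)** If a set is definable in an elementary extension of the structure, then its real points form a definable set (Marker and Steinhorn [18]).

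There are countably many formulas once their real constants are replaced by variables. Hence $\mathscr T$ is a countable union of families with densities

$$f_\theta(x)=g(\theta,x)/Z(\theta),\qquad Z(\theta)=\int g(\theta,x)\,dx,\qquad\theta\in\Theta=\{\theta:0<Z(\theta)<\infty\},$$

where $g\ge0$ is definable. The function $Z$ is not assumed to be definable.

**Lemma 1** *The set $\Theta$ is definable.*

*Proof.* We have $Z(\theta)>0$ exactly when $g(\theta,\cdot)$ is positive on some interval, which is a definable condition.

The functions $g(\theta,s\pm z)$, $s\in\mathbb R$, and $z^{-2}g(\theta,\pm1/z)$ of $z>0$ form a definable family $p_a(z)$. By compactness of the extended line, $Z(\theta)<\infty$ exactly when all $p_a$ belonging to $\theta$ are integrable near $z=0$. So it suffices to show that the set $I$ of indices $a$ with this property is definable. We may suppose that $I\ne\emptyset$.

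Write $a\preceq b$ if $p_a\le p_b$ near $0$. By o-minimality this is a definable total preorder, and $I$ is an initial segment. Consider the following conditions on an index $a^*$: $a\preceq a^*$ for all $a\in I$, and $b\not\preceq a^*$ for all $b\notin I$. Any finitely many of them are satisfied by an element of $I$. By the compactness theorem, all of them are satisfied by some $a^*$ in an elementary extension. Thus $I$ is the set of real $a$ with $a\preceq a^*$, and (O4) applies. ∎

Put $u_\theta=\sqrt{f_\theta}$. A *patch* is either a single element of $\mathscr T$, or a family of the above form indexed by a closed box $K\subset\mathbb R^d$ and having the properties (P1)–(P5) below.

These properties involve a number $\delta>0$ and definable $C^1$ functions $s_1<\dots<s_r$ of $\theta$, called *break points*. For each $\theta\in K$, the $\delta$-neighbourhoods of the break points are disjoint and lie in $(-1/\delta,1/\delta)$. We write

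$$\varphi_{i\theta}(z)=u_\theta(s_i(\theta)+z),\qquad0<|z|<\delta .$$

- **(P1)** The map $\theta\mapsto F_\theta$ is continuous in $H$, and $|\theta-\theta_0|\le C(\theta_0)\|F_\theta-F_{\theta_0}\|$ for all $\theta,\theta_0\in K$.
- **(P2)** The function $u_\theta(x)$ is $C^1$ in $(\theta,x)$ off the graphs $x=s_i(\theta)$.
- **(P3)** There are definable square integrable functions $W_0,\dots,W_r$ such that, for all $\theta,\theta'\in K$,
$$|u_\theta(x)-u_{\theta'}(x)|\le|\theta-\theta'|W_0(x),\qquad|x|>1/\delta,$$
$$|\varphi_{i\theta}(z)-\varphi_{i\theta'}(z)|\le|\theta-\theta'|W_i(z),\qquad0<|z|<\delta.$$
For $i\ge1$, the functions $W_i$ and $\varphi_{i\theta}$ are monotone on each side of $0$.
- **(P4)** On each side of $0$, either $\varphi_{i\theta}$ vanishes for all $\theta$ or it is positive for all $\theta$. In the second case $\eta_{i\theta}(z)=z\varphi_{i\theta}'(z)/\varphi_{i\theta}(z)$ is monotone on that side, and its limit at $0$ is zero either for all $\theta$ or for none.
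- **(P5)** Either $\gamma(F_\theta)$ exists for no $\theta\in K$, or it is a Lipschitz function on $K$.

**Lemma 2** *The class $\mathscr T$ is a countable union of patches.*

*Proof.* Take one of the families above. Equality $F_\theta=F_{\theta'}$ means that $g(\theta,\cdot)$ and $g(\theta',\cdot)$ are proportional off a set without interior points. This relation is definable. By Lemma 1 and (O2), we may restrict $\theta$ to a definable set, again called $\Theta$, on which $\theta\mapsto F_\theta$ is injective.

We use induction on $d=\dim\Theta$. For $d=0$ the set is finite. For $d\ge1$ we may suppose by (O1) that $\Theta$ is open in $\mathbb R^d$. Say that a property holds *generically* if it holds outside a closed definable set of dimension less than $d$. It suffices to show that a generic point is the centre of a box that is a patch. Indeed, countably many such boxes cover the generic points, and the induction hypothesis covers the rest.

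*Signs.* By (O1), we may suppose that $\sqrt g$ is $C^2$ off the graphs of $C^2$ functions $s_1<\dots<s_r$ on $\Theta$. Let $v(\theta,z)$, for small $z>0$, be any of the functions

$$\sqrt{g(\theta,s_i(\theta)\pm z)},\qquad\sqrt{g(\theta,\pm1/z)} .$$

A definable subset of $\Theta\times(0,\infty)$ either contains or misses $V\times(0,\delta)$, for some neighbourhood $V$ of a generic point and some $\delta>0$. To see this, take the lowest band in a cell decomposition.

We may therefore suppose that each of the functions

$$v,\qquad\partial_zv,\qquad\partial_{\theta_j}v,\qquad\partial^2_{\theta_j}v,\qquad\partial_z(z\,\partial_zv/v)\ \ (\text{if }v>0)$$

has constant sign, $+$, $-$ or $0$, on $V\times(0,\delta)$. The vanishing of $\lim_{z\to0}z\,\partial_zv/v$ is a definable condition on $\theta$, and $\gamma(F_\theta)$ is a definable function on a definable set. So (O1) also gives the last assertion of (P4), and (P5), near a generic point.

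*Domination.* Take concentric cubes in $V$ with half-widths $a$ and $2a$. The function $v$ is monotone in each $\theta_j$, in a direction that does not depend on $z$. Hence $0\le v(\theta,z)\le v(\theta^*,z)$ on the larger cube, for one fixed vertex $\theta^*$.

It is also convex or concave in each $\theta_j$. So on the smaller cube $\partial_{\theta_j}v$ lies between the two difference quotients with step $a$, and

$$|\partial_{\theta_j}v(\theta,z)|\le v(\theta^*,z)/a .\tag{2}$$

The right side is square integrable in the original variable $x$, because $\theta^*\in\Theta$.

Put $\Phi(\theta,x)=\int_{-\infty}^xg(\theta,y)\,dy$. If $x$ is not a break point, this integral splits into integrals of $v^2$ over fixed ranges and integrals of a $C^1$ function between $C^1$ limits. By (2), $\Phi$ is then $C^1$ in $\theta$, and so is $Z$. This gives (P2)–(P4), with the $W_i$ equal to constant multiples of the functions $v(\theta^*,\cdot)$. Continuity in $H$ follows from Scheffé's lemma.

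*Nondegeneracy.* Let $\Sigma$ be the set of generic $\theta$ for which some $e\ne0$ satisfies $e\cdot\nabla_\theta F_\theta(x)=0$ at all $x$ other than the break points. This identity holds exactly when, for some real $\lambda$,

$$\Delta(x):=e\cdot\nabla_\theta\Phi(\theta,x)-\lambda\Phi(\theta,x)\equiv0 .$$

(Letting $x\to\infty$ forces $\lambda=e\cdot\nabla Z/Z$.)

We have $\Delta(-\infty)=0$, and $\Delta'=e\cdot\nabla_\theta g-\lambda g$ between break points. Differentiating the integral of $g$ over a fixed small interval around $s_i$ and using (2), we get, as $z\downarrow0$,

$$\Delta(s_i+z)-\Delta(s_i-z)=-(e\cdot\nabla s_i)\,[g(\theta,s_i+z)-g(\theta,s_i-z)]+o(1).\tag{3}$$

Thus $\Delta\equiv0$ exactly when $e\cdot\nabla_\theta g=\lambda g$ off the break points and the product in (3) tends to zero for every $i$. These conditions involve no integrals. Hence the set of such $(\theta,e,\lambda)$ is definable, and so is $\Sigma$.

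Suppose that $\Sigma$ has an interior point. By (O1) and (O2), we can choose $e=e(\theta)\ne0$ of class $C^1$ on an open set. Let $\theta(t)$, $0\le t\le t_0$, be an integral curve of this field. The function $t\mapsto F_{\theta(t)}(x)$ is continuous, and its derivative vanishes unless $x=s_i(\theta(t))$ for some $i$. By Sard's theorem, for almost every $x$ there are only finitely many such $t$. So $F_{\theta(t)}$ is constant, contrary to injectivity.

Hence $\dim\Sigma<d$, and we can take the box $K$ disjoint from $\Sigma$. For each $\theta_0\in K$ there are then $d$ points $x_k$ at which the gradients $\nabla_\theta F_{\theta_0}(x_k)$ are linearly independent. This proves the inequality in (P1) for $\theta$ near $\theta_0$. For the other $\theta\in K$ it follows from compactness and injectivity. ∎

## 4 Truncated estimation of the distribution

Fix a patch indexed by a box $K$, and a point $\theta_0\in K$. Write $F=F_{\theta_0}$, $f=f_{\theta_0}$, $u=u_{\theta_0}$ and

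$$B(\varepsilon)=\{\theta\in K:\ H(F_\theta,F)\le\varepsilon\}.$$

The constants $C$ may depend on $\theta_0$. Call an index $i$ *flat* if, on both sides of $0$, $\varphi_{i\theta_0}$ is positive and $\eta_{i\theta_0}(z)\to0$ as $z\to0$.

The next lemma describes a Hellinger ball pointwise. It shows that the region swept by a moving break point either has small mass or carries an almost constant density.

**Lemma 3** *There are $C$ and $\varepsilon_0\in(0,1)$ with the following property. For $0<\varepsilon\le\varepsilon_0$ the line is a disjoint union of sets $A$ and $D$, each a finite union of points and intervals, and of intervals $J_i=\{x:|x-s_i(\theta_0)|\le h_i\}$ for some of the flat $i$. For all $\theta\in B(\varepsilon)$:*

*(a) on $A$ we have $u>0$ and $|u_\theta-u|\le U\le u/2$, where $U$ does not depend on $\theta$ and $\int_AU^2\le C\varepsilon^2$;*

*(b) $F(D)\le C\varepsilon^2$;*

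*(c) $|s_i(\theta)-s_i(\theta_0)|\le h_i\le C\varepsilon$, and for $x\in J_i$, $x\ne s_i(\theta)$,*

$$\Big|\log\frac{u_\theta(x)}{m_i}\Big|\le b_i\Big(1+\log\frac{2h_i}{|x-s_i(\theta)|}\Big),$$

*where $m_i>0$ and $b_i\le1/4$ do not depend on $\theta$, and $b_i^2m_i^2h_i\le C\varepsilon^2$.*

*Proof.* By (1) and (P1), $|\theta-\theta_0|\le C\varepsilon$ on the compact set $B(\varepsilon)$. Fix $i$, drop it from the notation, and translate so that $s(\theta_0)=0$. Put

$$\varphi=\varphi_{\theta_0},\qquad h=\max_{\theta\in B(\varepsilon)}|s(\theta)|\le C\varepsilon .$$

We call $[-h,h]$ the *core*. Near it, $u_\theta(x)=\varphi_\theta(x-s(\theta))$, and (P3) gives $\|\varphi_\theta-\varphi\|_{L_2}\le C\varepsilon$. Apply this at a point $\theta$ where the maximum is attained. For small $\varepsilon$ we obtain

$$\int_{|z|\le\delta/2}\big(\varphi(z\pm h)-\varphi(z)\big)^2dz\le C\varepsilon^2 .\tag{4}$$

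Both signs are allowed, since one is reduced to the other by a shift of the variable.

*Outside the cores.* For $h<|x|\le\delta/2$, the point $x-s(\theta)$ lies between $x-h$ and $x+h$, which are on the same side of $0$. By the monotonicity in (P3),

$$|u_\theta(x)-u(x)|\le U(x):=\sum_\pm\Big(|\varphi(x\pm h)-\varphi(x)|+C\varepsilon W(x\pm h)\Big).$$

For $|x|>1/\delta$ take $U=C\varepsilon W_0$. On the remaining bounded set, which is separated from the break points, take $U=C\varepsilon$ by (P2). Then $U$ is definable, and $\int U^2\le C\varepsilon^2$ by (4).

Let $A$ consist of the points outside the cores at which $u>0$ and $U\le u/2$. At the other points outside the cores $u\le2U$. Their mass is therefore at most $C\varepsilon^2$, and we put them into $D$. Cores with $h=0$ also go into $D$.

*A core that is not flat.* On one side, say the right, either $\varphi=0$ or $\eta_{\theta_0}$ has a nonzero, possibly infinite, limit. In the second case $\eta_{\theta_0}$ has constant sign and $|\eta_{\theta_0}|\ge c>0$ on $(0,2h)$, if $\varepsilon$ is small. For $0<z<h$ this gives $|\log(\varphi(z+h)/\varphi(z))|\ge c\log2$, and so

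$$|\varphi(z+h)-\varphi(z)|\ge(1-2^{-c})\varphi(z).$$

In both cases (4) yields $\int_0^h\varphi^2\le C\varepsilon^2$. A second use of (4) yields $\int_{-h}^0\varphi^2\le C\varepsilon^2$. We put this core into $D$.

*A flat core.* Let $m>0$ be the mean of $\varphi$ over $(0,h)$. By (4), (P3) and the Cauchy–Schwarz inequality, the means of $\varphi_\theta$ over the intervals $(jh,(j+1)h)$, $-5\le j\le4$, differ from $m$ by at most $C_1\varepsilon/\sqrt h$. By monotonicity, the values of $\varphi_\theta$ on $h\le|z|\le4h$ lie between such means. Thus, for all $\theta\in B(\varepsilon)$,

$$|\varphi_\theta(z)/m-1|\le\tau:=\frac{C_1\varepsilon}{m\sqrt h},\qquad h\le|z|\le4h .\tag{5}$$

Suppose that $\tau>1/24$. Then (5) gives $\varphi(\pm h)\le C\varepsilon/\sqrt h$. For small $\varepsilon$ we have $|\eta_{\theta_0}|\le1/4$ on the core, so $\varphi(z)\le C\varepsilon h^{-1/2}(h/|z|)^{1/4}$ there. The core has mass at most $C\varepsilon^2$, and we put it into $D$.

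Suppose that $\tau\le1/24$. Then $|\log(\varphi_\theta/m)|\le2\tau$ on $h\le|z|\le4h$. By (P4), on each side $\eta_\theta$ is monotone and tends to zero at $0$. So it has constant sign there, and $|\eta_\theta|$ is nondecreasing in $|z|$. For $0<|z|\le2h$, taking the sign of $z$ in place of $\pm$, we get

$$|\eta_\theta(z)|\le\frac1{\log2}\Big|\log\frac{\varphi_\theta(\pm4h)}{\varphi_\theta(\pm2h)}\Big|\le6\tau .$$

Integrating $\eta_\theta(z)/z$ inwards from $\pm2h$ gives

$$|\log(\varphi_\theta(z)/m)|\le6\tau\big(1+\log(2h/|z|)\big),\qquad0<|z|\le2h .$$

We take the core as $J_i$. Then (c) holds with $b=6\tau$. ∎

**Lemma 4** *For small $\varepsilon$ and every $\theta'\in B(\varepsilon)$ there is a truncation $G$ of $F_{\theta'}$ such that*

$$\sup_{\theta\in B(\varepsilon)}\chi^2(F_\theta,G)\le C\varepsilon^2 .$$

*Proof.* Define $q=f_{\theta'}$ on $A$, $q=0$ on $D$, and $q=m_i^2$ on $J_i$. For $\theta\in B(\varepsilon)$, the function $q$ vanishes almost everywhere on $\{f_\theta=0\}$. We bound $S=\int(q-f_\theta)^2/f_\theta$.

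On $A$ we have $u_{\theta'}\le3u_\theta$, so the integrand is at most $16(u_{\theta'}-u_\theta)^2\le64U^2$. The contribution of $D$ is $F_\theta(D)\le2F(D)+2\varepsilon^2$.

On $J_i$ put $a=\log(u_\theta/m_i)$. The integrand is $4m_i^2\sinh^2a\le4m_i^2a^2e^{2|a|}$. By (c), its integral is at most

$$Cm_i^2b_i^2\int_{|z|\le2h_i}\Big(1+\log\frac{2h_i}{|z|}\Big)^2\Big(\frac{2h_i}{|z|}\Big)^{1/2}dz=Cm_i^2b_i^2h_i\le C\varepsilon^2 .$$

Hence $S\le C\varepsilon^2$. The number $c=\int q$ satisfies $|c-1|\le\sqrt S$. For the distribution $G$ with density $q/c$,

$$\chi^2(F_\theta,G)=\frac{S-(c-1)^2}{c^2}\le C\varepsilon^2 .\qquad∎$$

We now define the pilot estimator, following [1]. Let $Q$ be a countable dense subset of $K$, and let $P_n$ be the empirical measure. With $0/0=0$, put

$$T_n(\theta,\theta')=P_n\frac{u_{\theta'}-u_\theta}{u_{\theta'}+u_\theta},\qquad\Upsilon_n(\theta)=\sup_{\theta'\in Q}T_n(\theta,\theta').$$

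Let $\tilde\theta_n$ be the first element of $Q$ for which $\Upsilon_n<\inf_Q\Upsilon_n+1/n$. The general bound for VC-subgraph families contains a factor $\log n$. Lemma 3 allows us to replace it by $\log\log n$.

**Lemma 5** *There is a constant $\kappa$, depending only on the patch, such that for every $\theta_0\in K$ and all $n\ge n_0(\theta_0)$,*

$$\mathsf P\Big(H^2(F_{\tilde\theta_n},F)>\frac{2\kappa\log\log n}{n}\Big)\le\frac3{\log^2n}.$$

*Proof.* Write $P$ for integration with respect to $F$, and put $H_\theta=H(F_\theta,F)$ and $\psi_\theta=(u_\theta-u)/(u_\theta+u)$. Since $\int(u_\theta^2-u^2)=0$,

$$P\psi_\theta=-\int(u_\theta-u)^2\,\frac{3u+u_\theta}{4(u+u_\theta)}\le-\frac{H_\theta^2}4,\qquad P\psi_\theta^2\le H_\theta^2 .\tag{6}$$

*Removal of small intervals.* Let $O$ be a union of small fixed intervals around the flat break points of $F$. On each of them $f(x)\le C|x-s_i(\theta_0)|^{-1/4}$, so $\int_Of^2<\infty$.

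Let $R_\theta$ be the set of $x\in O$ within distance $n^{-4}$ of a break point of $F_\theta$ or of $F$. By the Cauchy–Schwarz inequality, $F(R_\theta)\le Cn^{-2}$. The probability that two observations in $O$ lie within distance $2n^{-4}$ of each other is at most $4n^{-2}\int_Of^2$. Outside this event, $P_n(R_\theta)\le2r/n$ for all $\theta$.

Put $\bar\psi_\theta=\psi_\theta1_{\mathbb R\setminus R_\theta}$. For small $\varepsilon$ and $\theta\in B(\varepsilon)$, Lemma 3 bounds $|\bar\psi_\theta|$ by $U/u$ on $A$, by $1$ on $D$, and by $Cb_i\log n$ on $J_i$. The last bound uses $|\psi_\theta|\le\frac12|\log(u_\theta/u)|$ and $J_i\subset O$.

Also $F(J_i)\le Cm_i^2h_i$ by (c). So this class has an envelope $\Psi\le1$ with

$$\|\Psi\|_{L_2(P)}\le C\varepsilon\log n .\tag{7}$$

For $\varepsilon$ bounded away from zero, (7) holds with $\Psi=1$.

The subgraphs of all the $\bar\psi_\theta$ belong to one definable family. To see this, treat $\theta$, $\theta_0$, $Z(\theta)$, $Z(\theta_0)$, $n^{-4}$ and the endpoints of $O$ as free parameters. By (O3), the VC index is bounded in terms of the patch alone.

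*Concentration.* We use the following combination of [6, Corollary 5.1] with Talagrand's inequality [4]. Let a countable VC-subgraph class have an envelope $\Psi\le1$, and let $\sup P\psi^2\le\sigma^2\le P\Psi^2$. Then, for $y>0$, with probability at least $1-e^{-y}$,

$$\sup|(P_n-P)\psi|\le c\Big(\sigma\sqrt{\frac{\ell+y}n}+\frac{\ell+y}n\Big),\qquad\ell=1+\log\frac{\|\Psi\|_{L_2(P)}}\sigma,\tag{8}$$

where $c$ depends only on the VC index.

Put $L=\log\log n$, $\lambda=\kappa L/n$ and $\varepsilon_j^2=2^j\lambda$ for $j\ge0$. Apply (8) to the functions $\bar\psi_\theta$, $\theta\in Q\cap B(\varepsilon_j)$, with $\sigma=\min(\varepsilon_j,1)$, the envelope $\max(\Psi,\sigma)$ and $y=2^{j+1}L$. By (7), $\ell\le2L$ for large $n$, uniformly in $j$. The right side of (8) is therefore at most

$$c\,(2\kappa^{-1/2}+4\kappa^{-1})\,\varepsilon_j^2 .$$

Choose $\kappa$ so that this is at most $\varepsilon_j^2/32$. The exceptional probabilities sum to at most $2/\log^2n$.

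For $\theta\in Q$, take the smallest $j$ with $H_\theta\le\varepsilon_j$. Then $\varepsilon_j^2\le\lambda+2H_\theta^2$. By (6), for large $n$ and with probability at least $1-3/\log^2n$,

$$T_n(\theta_0,\theta)\le-\frac{H_\theta^2}4+\frac{\lambda+2H_\theta^2}{32}+\frac Cn\le\frac\lambda{16}-\frac{H_\theta^2}8\qquad\text{for all }\theta\in Q.\tag{9}$$

*Conclusion.* Almost surely no observation is a break point of $F$ or a zero of $u$. By (P2), $T_n(q,\theta)\to T_n(\theta_0,\theta)$ as $q\to\theta_0$, uniformly in $\theta$. So (9) gives $\inf_Q\Upsilon_n\le\lambda/16$.

Since $T_n$ is antisymmetric, the same convergence gives $T_n(\tilde\theta_n,\theta_0)\le\Upsilon_n(\tilde\theta_n)$. Hence

$$\frac{H^2_{\tilde\theta_n}}8-\frac\lambda{16}\le T_n(\tilde\theta_n,\theta_0)\le\frac\lambda{16}+\frac1n .$$

For large $n$ this implies $H^2_{\tilde\theta_n}\le2\lambda$. ∎

It remains to choose the patch. Enumerate the patches of Lemma 2, and let $F_n$ be the empirical distribution function. Let $\hat\jmath_n$ be the smallest $j\le n$ for which the $j$-th patch is within uniform distance $n^{-1/4}$ of $F_n$. Put $\hat\jmath_n=1$ if there is none.

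Let $j_0$ be the first patch containing the true $F\in\mathscr T$. The earlier patches are compact and do not contain $F$, so they are at positive distance from it. The Dvoretzky–Kiefer–Wolfowitz inequality $\mathsf P(\|F_n-F\|>t)\le2e^{-2nt^2}$ then gives, for large $n$,

$$\mathsf P(\hat\jmath_n\ne j_0)\le2e^{-2\sqrt n}.\tag{10}$$

*Proof of Theorem 1.* Let $n\ge16$, and let $N$ be the largest power of $2$ not exceeding $n$. We use only $X_1,\dots,X_N$.

If the patch $\hat\jmath_N$ is a single distribution, take it as $\hat F_n$. Otherwise compute $\tilde\theta_N$ in this patch, and put

$$\varepsilon_N^2=\frac{2\kappa\log\log N}N,\qquad K_N=\{\theta\in K:\ H(F_\theta,F_{\tilde\theta_N})\le\varepsilon_N\}.$$

Let $\hat F_n$ be a truncation $G$ of $F_{\tilde\theta_N}$ that minimizes $\sup_{\theta\in K_N}\chi^2(F_\theta,G)$ to within $1/N$. If the infimum is infinite, take any truncation. The pair $(\hat\jmath_N,\tilde\theta_N)$ has countably many values, so this choice is measurable.

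The bounds in (10) and Lemma 5 are summable along $N=2^k$. So almost surely, for all large $N$, we have $\hat\jmath_N=j_0$. If this patch is a single distribution, then $\hat F_n=F$. Otherwise $F=F_{\theta_0}$ and, for all large $N$,

$$\theta_0\in K_N\subset B(2\varepsilon_N),\qquad\tilde\theta_N\in B(2\varepsilon_N).$$

Lemma 4 gives $\chi^2(F,\hat F_n)\le C\varepsilon_N^2+1/N$. Since $N>n/2$, the theorem follows. ∎

## 5 Estimation of the tail index and the Hall model

The truncation in Theorem 1 may remove the far tail. We therefore estimate the tail index from an untruncated fit.

*Proof of Theorem 2.* Fix a countable dense subset of each patch. Let $\bar F_n$ be the first element of this subset in the patch $\hat\jmath_n$ that minimizes the uniform distance to $F_n$ to within $1/n$. Put

$$\hat\gamma_n=\min\{\gamma(\bar F_n),\log n\},$$

and $\hat\gamma_n=0$ if $\gamma(\bar F_n)$ does not exist. Tail indices are nonnegative, so $0\le\hat\gamma_n\le\log n$.

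If $\hat\jmath_n=j_0$ and $\log n\ge\gamma(F)$, then (P1) and (P5) give

$$|\hat\gamma_n-\gamma(F)|\le C\|\bar F_n-F\|\le C\big(2\|F_n-F\|+1/n\big).\tag{11}$$

The Dvoretzky–Kiefer–Wolfowitz inequality yields $\mathsf E\|F_n-F\|^{2m}\le Cn^{-m}$. By (10), the event $\hat\jmath_n\ne j_0$ contributes at most $2(\gamma(F)+\log n)^{2m}e^{-2\sqrt n}$ to the moment. This proves the moment bound for large $n$, and the remaining $n$ are absorbed in the constant.

The almost sure bound follows from (10), (11) and the Chung–Smirnov law of the iterated logarithm. ∎

Consider, for example, an absolutely continuous Hall distribution

$$1-F(x)=\sum_{k=1}^pC_kx^{-\gamma_k},\qquad x\ge c>0,\qquad F(c)=0,$$

with $C_1>0$ and $0<\gamma_1<\dots<\gamma_p$. The case $p=2$ is the model of [19]. When $\exp$ is definable, Theorems 1 and 2 apply with $p$, $c$ and all coefficients and exponents unknown. The χ² divergence is almost surely $O(\log\log n/n)$, and $\gamma_1$ is estimated at the rate $n^{-1/2}$ in every $L_{2m}$-norm.

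This does not conflict with the lower bound of [14]. That bound is uniform over a class with an unspecified remainder, and most members of that class have no closed form.

## 6 Lower bounds

*Proof of Theorem 3.* Put $n_k=(k!)^2$ and $\delta_k^2=(\log k)/n_k$. Fix a large $k_0$ and $G_{k_0}\in\mathscr C$. By connectedness, for $k>k_0$ every element of $\mathscr C$ is at distance exactly $\delta_k$ from some other element.

Let $\omega_k$, $k>k_0$, be independent fair bits. Put $G_k=G_{k-1}$ if $\omega_k=0$. Otherwise let $G_k$ be a chosen element at distance $\delta_k$ from $G_{k-1}$. Then $G_k\to F_\omega\in\mathscr C$, and $H(G_k,F_\omega)\le2\delta_{k+1}$.

Let $\mathsf P$ be the joint law of $\omega$ and of an i.i.d. sequence from $F_\omega$. Define a second law $\mathsf Q$ as follows. Given $\omega$, the observations are independent, $X_i\sim G_{k_0}$ for $i\le n_{k_0}$, and $X_i\sim G_k$ for $n_{k-1}<i\le n_k$. Subadditivity of $H^2$ for products gives, for large $k_0$,

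$$H^2(\mathsf P,\mathsf Q)\le\sum_{k\ge k_0}4n_k\delta_{k+1}^2=\sum_{k>k_0}\frac{4\log k}{k^2}\le\frac14 .$$

So the total variation distance between $\mathsf P$ and $\mathsf Q$ is at most $1/2$.

Let $\mathscr G_k$ be generated by the bits up to $\omega_k$ and by $X_1,\dots,X_{n_k}$. Put

$$E_k=\{H(\hat F_{n_k},G_k)\ge\delta_k/2\}\in\mathscr G_k .$$

Given $\mathscr G_{k-1}$, the two possible values of $G_k$ are equally likely and are at distance $\delta_k$. Le Cam's two-point inequality gives, for large $k$,

$$\mathsf Q(E_k\mid\mathscr G_{k-1})\ge\tfrac14(1-\delta_k^2/2)^{2n_k}\ge\frac1{5k}.$$

By Lévy's conditional Borel–Cantelli lemma, $E_k$ occurs infinitely often $\mathsf Q$-a.s. This event therefore has $\mathsf P$-probability at least $1/2$, and the same is true conditionally on some value of $\omega$. On $E_k$,

$$\chi^2(F_\omega,\hat F_{n_k})\ge(\delta_k/2-2\delta_{k+1})^2=(1+o(1))\frac{\log\log n_k}{4n_k}.\qquad∎$$

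*Proof of Theorem 4(i).* We use the classical fact that points in the plane have zero capacity. Enumerate the rational points of $\mathbb R^2$. For the $k$-th point choose a Lipschitz function $0\le w_k\le1$, equal to $1$ near that point, with $\|w_k\|_{W^{1,2}}\le a2^{-k}$.

Take a nonzero smooth function $0\le\phi_0\le1$ with compact support. For small $a$, the function $(\phi_0-\sum_kw_k)_+$ is a nonzero element of $W^{1,2}$ that vanishes on an open dense set $O$. Let $\phi$ be this function normalized in $L_2$, and put $f_\theta(y)=\phi^2(y-\theta)$.

This family is differentiable in quadratic mean, with information matrix $4\int\nabla\phi\,\nabla\phi^{\top}$. The matrix is nonsingular because $\phi$ is nonzero and has compact support.

Let $G$ be a distribution with density $q$. We claim that $\Gamma_G=\{\theta:G(\theta+O)=0\}$ is a null set. Otherwise take $\Gamma\subset\Gamma_G$ of finite positive measure. The function $k(y)=\int_\Gamma q(\theta+y)\,d\theta$ is continuous and nonnegative, and $\int_Ok=0$. So $k$ vanishes on $O$, and hence everywhere. This contradicts $\int k=|\Gamma|>0$.

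Now $\chi^2(F_\theta,G)<\infty$ requires that $G$ have a density and that $\theta\in\Gamma_G$. Thus, for every fixed sample, $\chi^2(F_\theta,\hat F_n)$ is finite only for a null set of $\theta$. Fubini's theorem gives

$$\int\mathsf P_\theta\big(\chi^2(F_\theta,\hat F_n)<\infty\big)\,d\theta=0$$

for each $n$. Finally, an isomorphism between the Lebesgue measure spaces $\mathbb R^2$ and $\mathbb R$ carries the example to the line. ∎

*Proof of Theorem 4(ii).* Put $r=e^{-1/y}$ and $w(t)=1-|t|/\sqrt{1+t^2}$. Then $w\in W^{1,2}(\mathbb R)$ and

$$\sqrt{f_\theta}=\sqrt c\,e^{-(x-\theta)^2/2}\big(1-w((x-\theta)/r)\big).$$

For $|\theta-\theta'|\le h$ and small $h$, the substitution $dy=dr/(r\log^2r)$ gives

$$H^2(F_\theta,F_{\theta'})\le Ch^2+C\int_0^1\min(r,h^2/r)\,dy\le\frac{Ch}{\log^2h}.$$

Divide $[0,1]$ into equal intervals of length $h\sim a(\log n)^2/n$. If $a$ is small, then for large $n$ the laws of the sample at two parameters in the same interval are within $1/8$ in total variation.

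Fix one such interval $I$ and a distribution $G$, and let

$$\Gamma=\{\theta\in I:\ \chi^2(F_\theta,G)\le c_1h/\log(1/h)\}.$$

We show that $|\Gamma|\le h/2$ if the constant $c_1$ is small. Suppose that $|\Gamma|>h/2$. Then $G$ has a density $q$. Put $k(x)=\int_0^1q^2(x,y)\,r^2\,dy$.

Since $f_\theta\le c(x-\theta)^2/r^2$, we have $\int k(x)(x-\theta)^{-2}dx<\infty$ for $\theta\in\Gamma$. By Lebesgue's differentiation theorem, $k=0$ almost everywhere on $\Gamma$. Hence $G(\Gamma\times(0,1))=0$, and

$$\chi^2(F_\theta,G)\ge F_\theta(\Gamma\times(0,1)).$$

For $\theta\in\Gamma$, a part of $\Gamma$ of measure at least $h/4$ lies at distance at least $h/8$ from $\theta$. On this part, for $y\le1/\log(1/h)$, the density $f_\theta$ is at least $c/(65e)$. So $\chi^2(F_\theta,G)\ge c_2h/\log(1/h)$ with an absolute constant $c_2>0$. This is a contradiction if $c_1<c_2$.

Apply this to $G=\hat F_n$, with the sample drawn at one fixed parameter of $I$, and then pass to the true parameter. Summing over the intervals, we obtain

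$$\int_0^1\mathsf P_\theta\Big(\chi^2(F_\theta,\hat F_n)>\frac{c_1h}{\log(1/h)}\Big)d\theta\ge\frac12-\frac18 .$$

Here $h/\log(1/h)\sim a\log n/n$. By Fatou's lemma, for some $\theta$ these events occur infinitely often with probability at least $3/8$. ∎

Finally, the convergence in Theorem 1 cannot be uniform over $\mathscr T$. Divide $[0,1]$ into $n^2$ equal cells, $n\ge3$, and let $F^{(k)}$ be uniform on the complement of the $k$-th cell. If $\chi^2(F^{(k)},G)$ is finite for more than half of the $k$, then $G$ vanishes on more than half of the cells. So in every case $\chi^2(F^{(k)},G)\ge1/3$ for at least half of the $k$.

The law of a sample from $F^{(k)}$ is within $1/n$ in total variation of the law of a uniform sample. Hence, for every estimator, there is a $k$ such that under $F^{(k)}$ we have $\chi^2(F^{(k)},\hat F_n)\ge1/3$ with probability at least $1/2-1/n$.
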